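\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{algorithm}[definition]{Algorithm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}

\title{On convex hulls and min-plus linear closures of the solution sets
of max-plus two-sided linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the max-plus algebra, the set $\mathbb{R}\cup\{-\infty\}$ carries the addition
$a\oplus b:=\max(a,b)$ and the multiplication $a\otimes b:=a+b$.
The finite solutions of a two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$ in $d+1$ unknowns
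are contained in their min-plus linear closure, a convex set with a simple description.
We ask how much larger this closure can be than the ordinary convex hull of the solutions,
and we bound the loss in terms of $d$ alone.
The two sets always have the same affine hull.
The ratio of their volumes is at most $2^{d-1}d!$, and it can be as large as
$(25/24)^{\lfloor d/3\rfloor}d!$.
The worst ratio of their widths equals, up to a factor $O(d^2)$, the largest $\ell_1$-norm
needed by an inclusion--exclusion formula on $d$ points.
Hence it is at most quasi-polynomial, and it is not $O(d^{2-\eta})$ for any $\eta>0$.
\end{abstract}

{\it 2020MSC}: 15A80, 15A39, 52A40

\section{Introduction}

The max-plus algebra is obtained from $\mathbb{R}\cup\{-\infty\}$ by taking the maximum as
the sum $\oplus$ and the usual sum as the product $\otimes$.
Synchronization constraints become linear in this arithmetic, which explains its use in
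scheduling and in the theory of discrete event systems~\cite{BCOQ,Butkovic}.

The computation of a single solution of a two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$
has been studied extensively.
The alternating method~\cite{CGB} finds one in pseudo-polynomial time.
Solvability is equivalent to a mean payoff game~\cite{AGG}, and these games have recently been
solved in polynomial time; see Comin~\cite{Comin}, who refines an algorithm of OpenAI.
The set of all solutions is much less tractable.
It is finitely generated~\cite{BH}, but it may need exponentially many generators~\cite{AGK}.
Its dimension is NP-hard to compute~\cite{GP}, and its volume is NP-hard to approximate even
when generators are given~\cite{GM}.

One may therefore replace the solution set by a simpler set that contains it.
Ooga, Nishida and Watanabe~\cite{ONW} proposed the min-plus linear closure for this purpose.
They computed it by the alternating method and gave a sufficient condition for it to coincide
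with the solution set.
In the bounded case the closure is a polytrope~\cite{JoswigKulas}, or an L-convex
set~\cite{Murota}. It is the cornered hull of Joswig~\cite{Joswig}, and it was also studied by
Johnson and Kambites~\cite{JK}.
In particular, it is convex in the ordinary sense, so it contains the ordinary convex hull of the
solutions.
Ordinary convex hulls of tropical polytopes were examined by Hill, Lamboglia and
Pasley Simon~\cite{HLP}.
They determined the hull when there are two generators, and they showed that the ordinary and
tropical convex hull operations commute in the plane but not in dimension three.

In this study, we ask how much is lost when the solution set is replaced by its closure.
No convex approximation can be smaller than the convex hull, so we compare the closure with the
convex hull.
For arbitrary sets no comparison is possible, since the smallest polytrope containing a generic
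ordinary segment is full-dimensional.
For the set $S$ of finite solutions of a system in $d+1$ unknowns, we obtain the following
answer, in which the number of equations and the coefficients play no role.
\begin{enumerate}
\item The closure has the same affine hull as $S$.
Thus every ordinary linear equation satisfied by all finite solutions follows from valid equations of the
form $x_i-x_j=\beta$ (Corollary~\ref{affine}).
\item If $S$ is projectively bounded, the volume of the closure is at most $2^{d-1}d!$ times that of
the convex hull (Theorem~\ref{volume}).
Both the factorial and an exponential factor are necessary (Theorem~\ref{sharp}).
\item In every direction, the width of the closure is at most $2(d+1)^2\iota(d)$ times that of $S$,
and the factor $\iota(d)/2$ can be necessary (Theorem~\ref{width}).
Here $\iota(d)$ measures the size of the inclusion--exclusion formulas studied by Goaoc,
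Matou\v{s}ek, Pat\'ak, Safernov\'a and Tancer~\cite{GMPST}.
\end{enumerate}
The first statement resembles Dedekind's lemma on the independence of characters.
It follows from~\cite{HLP} when $S$ has two generators or is a convex polyhedron.
To our knowledge, no bounds of the second or third kind were known.
Our estimates determine the $d$th root of the worst volume ratio within a factor of two.
We do not determine the exact base of the exponential factor.

The paper proceeds as follows.
Section 2 fixes notation.
Section 3 recalls the description of the closure and gives two examples concerning the convex hull.
In Section 4, we first show that the solution set contains a long segment parallel to a coordinate
axis.
We then deduce the results on volumes and affine hulls, and we construct systems with a large
volume ratio.
In Section 5, we relate widths to inclusion--exclusion formulas and show that one further max-plus
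hull reduces the loss to the sharp factor $d$.
We end with the resulting algorithm.

\section{Max-plus algebra}

\subsection{Max-plus and min-plus operations}

Put $\varepsilon:=-\infty$ and $\mathbb{R}_{\max}:=\mathbb{R}\cup\{\varepsilon\}$.
We write
\begin{align*}
a\oplus b=\max(a,b),\qquad a\oplus' b=\min(a,b),\qquad a\otimes b=a+b .
\end{align*}
The operations $\oplus$ and $\oplus'$ act on vectors entrywise, and the $i$th entry of
$A\otimes\bm{x}$ is $\max_j(a_{ij}+x_j)$.
The symbols $+$ and $-$, juxtaposition, and the inner product $\bm{c}\cdot\bm{x}$ have their
ordinary meaning, as do the convex hull $\conv$ and the affine hull $\aff$.

Let $[n]=\{1,2,\dots,n\}$.
We denote the characteristic vector of $F\subset[n]$ by $\chi(F)\in\{0,1\}^n$, and we put
$\bm{e}_j=\chi(\{j\})$ and $\bm{1}=\chi([n])$.
Thus scalar multiplication is given by $a\otimes\bm{x}=\bm{x}+a\bm{1}$.
Throughout the paper, $n=d+1\geq 2$.

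\subsection{Max-plus cones}

A \emph{cone} is a nonempty, topologically closed set $S\subset\mathbb{R}^n$ that is closed under
$\oplus$ and under scalar multiplication by real numbers.
It is \emph{projectively bounded} if all differences $x_i-x_j$ are bounded on it.
The cone generated by $\bm{v}_1,\dots,\bm{v}_r\in\mathbb{R}^n$ consists of the vectors
$\bigoplus_k a_k\otimes\bm{v}_k$ with $a_k\in\mathbb{R}$.

An inequality of the form
\begin{align}
x_i\leq\beta+\sum_{k}p_kx_k,\qquad\text{where } p_k\geq0 \text{ and } \sum_k p_k=1,
\label{closedineq}
\end{align}
is preserved by $\oplus$ and by scalar multiplication.
Hence it holds on a finitely generated cone as soon as it holds for the generators.
In particular, finitely generated cones are projectively bounded.

Let $X\subset\mathbb{R}^n$ be closed under scalar multiplication.
We write $X^{\min}$ for the set of entrywise minima of finitely many vectors of $X$, and we call it the
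\emph{min-plus linear closure} of $X$.
This is the closure of~\cite{ONW} without the vector $(\infty,\dots,\infty)^T$.
The set $X^{\max}$ is defined in the same way with maxima.

The volume $\vol X$ is the $d$-dimensional Lebesgue measure of the section
$\{\bm{x}\in X\mid x_k=0\}$.
It does not depend on $k$, because $\bm{x}\mapsto\bm{x}-x_l\bm{1}$ is a unimodular map from the
hyperplane $x_k=0$ to the hyperplane $x_l=0$.
The same holds for the integral over $X$ of a function that is invariant under scalar multiplication.
For $\bm{c}\in\mathbb{R}^n$ with $\bm{c}\cdot\bm{1}=0$, the \emph{width} of $X$ is
\begin{align*}
w(X,\bm{c})=\sup_{\bm{x},\bm{y}\in X}\bm{c}\cdot(\bm{x}-\bm{y})=w(\conv X,\bm{c}).
\end{align*}
Translation by a fixed vector commutes with $\oplus$, $\oplus'$ and $\conv$, and it preserves volumes
and widths.
We may therefore translate cones freely.

\section{Max-plus linear systems}

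\subsection{Solution sets and their closures}

For $A,B\in\mathbb{R}_{\max}^{m\times n}$, let $S(A,B)\subset\mathbb{R}_{\max}^n$ be the solution set of
\begin{align}
A\otimes\bm{x}=B\otimes\bm{x}. \label{system}
\end{align}

\begin{proposition}[\cite{BH,GK}]\label{MW}
A subset of $\mathbb{R}_{\max}^n$ has the form $S(A,B)$ if and only if it is a finitely generated
max-plus subspace.
\end{proposition}

The set $S(A,B)\cap\mathbb{R}^n$ of finite solutions is a cone whenever it is nonempty.
It is finitely generated if all solutions other than
$\bm{\varepsilon}=(\varepsilon,\dots,\varepsilon)^T$ are finite, which is the setting of~\cite{ONW}.
Conversely, every finitely generated cone arises in this way.
We prove our upper bounds for cones and our lower bounds with finitely generated cones,
so both apply to the system~\eqref{system}.

For a projectively bounded cone $S$, define the matrix $Q=(q_{ij})$ by
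\begin{align*}
q_{ij}=\max\{x_i-x_j\mid\bm{x}\in S\},
\end{align*}
and let $\bm{q}_j$ be its $j$th column.
The next lemma is known~\cite{JK,Joswig}; we include its short proof.

\begin{lemma}\label{closure}
The vectors $\bm{q}_1,\dots,\bm{q}_n$ belong to $S$, and
\begin{align}
S^{\min}=\{\bm{x}\in\mathbb{R}^n\mid x_i-x_j\leq q_{ij}\text{ for } i,j\in[n]\}. \label{polytrope}
\end{align}
Moreover, every $\bm{x}\in S^{\min}$ satisfies
\begin{align}
\bm{x}=(x_1\otimes\bm{q}_1)\oplus'\dots\oplus'(x_n\otimes\bm{q}_n). \label{expansion}
\end{align}
\end{lemma}
\begin{proof}
Fix $j$. For each $i$, choose a vector of $S$ whose $j$th entry is $0$ and whose $i$th entry is $q_{ij}$.
The maximum of these $n$ vectors is $\bm{q}_j$, so $\bm{q}_j\in S$.
The right-hand side of~\eqref{polytrope} contains $S$ and is closed under $\oplus'$.
If $\bm{x}$ belongs to it, then $\bm{x}\leq x_j\otimes\bm{q}_j$ for every $j$, with equality in the
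$j$th entry.
This gives~\eqref{expansion}, and hence $\bm{x}\in S^{\min}$.
\end{proof}

\subsection{The ordinary convex hull of the solution set}

By Lemma~\ref{closure}, a projectively bounded cone satisfies
\begin{align*}
S\subset\conv S\subset S^{\min}.
\end{align*}
The closure is described by fewer than $n^2$ inequalities, whereas the convex hull is computationally hard.

\begin{example}\label{maxcut}
Given a graph, take an unknown $x_0$, an unknown $x_u$ for each vertex $u$, and an unknown $x_{uv}$
for each edge $uv$.
Consider the system
\begin{align*}
x_u\oplus x_0=x_u,\qquad x_u\oplus(1\otimes x_0)=1\otimes x_0,\qquad x_{uv}=x_u\oplus x_v .
\end{align*}
The first two equations say that $0\leq x_u-x_0\leq1$.
On the finite solutions, the linear form $\sum_{uv}(2x_{uv}-x_u-x_v)$ equals $\sum_{uv}|x_u-x_v|$.
Its minimum is $0$, and its maximum is the size of a maximum cut.
Thus computing $w(S,\bm{c})$ is NP-hard.
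\end{example}

One might try to bound $\conv S$ from below by the simplex with vertices $\bm{q}_1,\dots,\bm{q}_n$.
The following example shows that this fails.

\begin{example}\label{circulant}
For $0<a\leq b\leq2a$, let $S_{a,b}$ be the cone generated by the columns of
\begin{align*}
\begin{pmatrix}0&a&b&a\\ a&0&a&b\\ b&a&0&a\\ a&b&a&0\end{pmatrix}.
\end{align*}
The entries satisfy the triangle inequality, so this is the matrix $Q$ of $S_{a,b}$.
The closure contains a neighborhood of $\bm{0}$.
However, for $b=2a$ we have $\bm{q}_1+\bm{q}_3=\bm{q}_2+\bm{q}_4$, so the simplex has volume zero.
\end{example}

\section{The volume of the min-plus linear closure}

\subsection{Segments in the solution set}

In this subsection, $S\subset\mathbb{R}^n$ is a projectively bounded cone and $n\geq3$.
Let $\pi_j:\mathbb{R}^n\to\mathbb{R}^{n-1}$ delete the $j$th entry.
Then $\pi_jS$ is a projectively bounded cone, and
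\begin{align}
(\pi_jS)^{\min}=\pi_j(S^{\min}),\qquad \conv(\pi_jS)=\pi_j(\conv S). \label{commute}
\end{align}
For $\bm{x}\in S^{\min}$, put
\begin{align*}
\delta_j(\bm{x})=\min_{i\neq j}\,(q_{ij}-x_i+x_j)\geq0 .
\end{align*}
By~\eqref{polytrope}, this is the largest $t$ such that $\bm{x}-t\bm{e}_j\in S^{\min}$.
When $\bm{x}$ is a solution, the segment from $\bm{x}$ to $\bm{x}-\delta_j(\bm{x})\bm{e}_j$ need not
consist of solutions. The first lemma shows that a translate of it does.

\begin{lemma}\label{segment}
If $\bm{y}\in S$ and $0\leq t\leq\delta_j(\bm{y})$, then $\bm{q}_j+t\bm{e}_j\in S$.
\end{lemma}
\begin{proof}
The vector $\bm{q}_j\oplus((t-y_j)\otimes\bm{y})$ belongs to $S$.
Its $j$th entry is $\max(0,t)=t$.
For $i\neq j$, its $i$th entry is $\max(q_{ij},\,t-y_j+y_i)=q_{ij}$.
\end{proof}

\begin{lemma}\label{centroid}
Suppose that $\vol S^{\min}>0$, and let $\bm{g}$ be the centroid of the section
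$\{\bm{x}\in S^{\min}\mid x_n=0\}$.
Then, for every $j\in[n]$,
\begin{align*}
\vol S^{\min}\leq2\,\delta_j(\bm{g})\,\vol\pi_j(S^{\min}).
\end{align*}
\end{lemma}
\begin{proof}
For $\bm{u}\in\pi_j(S^{\min})$, let $\ell(\bm{u})$ be the length of the segment
$S^{\min}\cap\pi_j^{-1}(\bm{u})$.
Along this segment, $\delta_j$ increases from $0$ to $\ell(\bm{u})$ with slope one.
We integrate in a section $x_k=0$ with $k\neq j$.
Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{align*}
\int_{S^{\min}}\delta_j
=\frac12\int_{\pi_j(S^{\min})}\ell^2
\geq\frac{1}{2\vol\pi_j(S^{\min})}\left(\int_{\pi_j(S^{\min})}\ell\right)^{2}
=\frac{(\vol S^{\min})^2}{2\vol\pi_j(S^{\min})}.
\end{align*}
The function $\delta_j$ is a minimum of affine functions, so it is concave.
By Jensen's inequality, the left-hand side is at most $\delta_j(\bm{g})\vol S^{\min}$.
\end{proof}

The centroid need not be a solution.
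However, any solution is at least as good as the centroid for some index $j$.

\begin{proposition}\label{long}
Suppose that $\vol S^{\min}>0$.
Then there are $j\in[n]$ and $\delta>0$ such that $S$ contains the segment from $\bm{q}_j$ to
$\bm{q}_j+\delta\bm{e}_j$ and
\begin{align*}
\vol S^{\min}\leq2\delta\,\vol\bigl((\pi_jS)^{\min}\bigr).
\end{align*}
\end{proposition}
\begin{proof}
Take any $\bm{y}\in S$, and choose $j$ so that $y_j-g_j$ is maximal.
Then $y_j-y_i\geq g_j-g_i$ for all $i$, and hence $\delta:=\delta_j(\bm{y})\geq\delta_j(\bm{g})$.
The claim follows from Lemmas~\ref{segment} and~\ref{centroid} and from~\eqref{commute}.
\end{proof}

\subsection{Comparison with the convex hull}

We need a classical fact about convex sets.

\begin{lemma}\label{pyramid}
Let $d\geq2$. If a compact convex set $K\subset\mathbb{R}^d$ contains a segment of length $\delta$
parallel to $\bm{e}_j$, then its $d$-dimensional volume is at least $\delta/d$ times the
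$(d-1)$-dimensional volume of $\pi_jK$.
\end{lemma}
\begin{proof}
The length of $K\cap\pi_j^{-1}(\bm{u})$ is a nonnegative concave function of $\bm{u}\in\pi_jK$,
and it takes a value at least $\delta$.
The region under its graph has the same volume as $K$ and contains a pyramid with base $\pi_jK$
and height $\delta$.
\end{proof}

We now prove the first main result.

\begin{theorem}\label{volume}
Every projectively bounded cone $S\subset\mathbb{R}^{d+1}$ satisfies
\begin{align*}
\vol(\conv S)\leq\vol S^{\min}\leq2^{d-1}\,d!\,\vol(\conv S).
\end{align*}
Moreover, the section $\{\bm{x}\in S\mid x_n=0\}$ contains $d+1$ vectors whose convex hull $\Delta$
satisfies $\vol S^{\min}\leq4^{d-1}\,d!\,\vol\Delta$.
\end{theorem}
\begin{proof}
The first inequality holds because $\conv S\subset S^{\min}$.
We prove the other two by induction on $d$.
If $d=1$, then $S^{\min}$ is, up to scalar multiplication, the segment from $\bm{q}_1$ to $\bm{q}_2$,
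and both hold with equality.

Let $d\geq2$. We may assume that $\vol S^{\min}>0$.
Take $j$ and $\delta$ as in Proposition~\ref{long}.
The induction hypothesis for $\pi_jS$, together with~\eqref{commute} and Lemma~\ref{pyramid}, gives
\begin{align*}
\vol S^{\min}
\leq2\delta\cdot2^{d-2}(d-1)!\,\vol\pi_j(\conv S)
\leq2^{d-1}\,d!\,\vol(\conv S).
\end{align*}

For the last claim, we may work in a section $x_k=0$ with $k\neq j$.
Let $\Delta'$ be the simplex given by the induction hypothesis for $\pi_jS$. It has positive volume.
Lift its $d$ vertices to vectors of $S$.
The lifts span a hyperplane of the section that is not parallel to $\bm{e}_j$.
One end of the segment in Proposition~\ref{long} lies at distance at least $\delta/2$ from this
hyperplane, measured along $\bm{e}_j$.
This end and the lifts span a simplex $\Delta$ with
\begin{align*}
d!\,\vol\Delta\geq\frac{\delta}{2}\,(d-1)!\,\vol\Delta'
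\geq\frac{\delta\,\vol\bigl((\pi_jS)^{\min}\bigr)}{2\cdot4^{d-2}}
\geq\frac{\vol S^{\min}}{4^{d-1}} .
\end{align*}
This completes the induction.
\end{proof}

Since $2^{d-1}d!\leq d^d$, the closure never has a larger volume than the convex hull dilated by the
factor $d$.
The following consequence requires no boundedness.

\begin{corollary}\label{affine}
Let $S$ be a cone, and let $H$ be the affine space defined by all equations of the form
$x_i-x_j=\beta$ that hold on $S$. Then
\begin{align*}
\aff S=\aff S^{\min}=H .
\end{align*}
\end{corollary}
\begin{proof}
The space $H$ is closed under $\oplus'$, so $S\subset S^{\min}\subset H$.
It remains to show that $H\subset\aff S$.
Choose a nonempty finite subset of $S$ on which every difference $x_i-x_j$ that is not constant on $S$
takes at least two values.
Replacing $S$ by the cone generated by this subset leaves $H$ unchanged, so we may assume that $S$ is
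projectively bounded.

If $x_i-x_j$ is constant on $S$ for some $i\neq j$, then $\pi_i$ maps $H$ bijectively onto the
corresponding space for $\pi_iS$.
We may then pass to $\pi_iS$.
The case of a single remaining entry is trivial, so we may assume that $n\geq2$ and
$H=\mathbb{R}^n$, that is, $q_{ij}+q_{ji}>0$ for all $i\neq j$.

Now $\bm{q}_i$ satisfies the inequality $x_i-x_j\leq q_{ij}$ strictly for each $j\neq i$.
Hence the mean of $\bm{q}_1,\dots,\bm{q}_n$ is an interior point of $S^{\min}$.
Theorem~\ref{volume} gives $\vol(\conv S)>0$, and so $\aff S=\mathbb{R}^n$.
\end{proof}

The same deletion of entries shows that Theorem~\ref{volume} also holds for volumes measured in $H$,
with $d$ replaced by $\dim H-1$, whenever this number is positive.

\subsection{Systems with a large volume ratio}

For a finitely generated cone $S\subset\mathbb{R}^{d+1}$ with $\vol S^{\min}>0$, put
\begin{align*}
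\rho(S)=\frac{\vol S^{\min}}{d!\,\vol(\conv S)},
\end{align*}
and let $\rho_d$ be the supremum of $\rho(S)$ over these cones.
For $d=1$, we always have $\rho(S)=1$.

\begin{lemma}\label{glue}
If $S_1\subset\mathbb{R}^{d_1+1}$ and $S_2\subset\mathbb{R}^{d_2+1}$ are such cones, then there is
such a cone $S\subset\mathbb{R}^{d_1+d_2+1}$ with $\rho(S)=\rho(S_1)\rho(S_2)$.
\end{lemma}
\begin{proof}
Translate each $S_k$ so that the last column of its matrix $Q$ becomes $\bm{0}$.
Then $S_k$ contains all multiples of $\bm{1}$, and $\bm{x}\leq t\bm{1}$ for every
$(\bm{x},t)\in S_k^{\min}$, where $t$ denotes the last entry. Define
\begin{align*}
S=\{(\bm{x},t\bm{1},t)\mid(\bm{x},t)\in S_1\}\cup\{(t\bm{1},\bm{y},t)\mid(\bm{y},t)\in S_2\}.
\end{align*}
Each of the two parts is a finitely generated cone.
If $(\bm{x},t)\in S_1$, $(\bm{y},s)\in S_2$ and $s\leq t$, then
\begin{align*}
(\bm{x},t\bm{1},t)\oplus(s\bm{1},\bm{y},s)=(\bm{x}\oplus s\bm{1},t\bm{1},t)
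\end{align*}
belongs to the first part.
The case $s\geq t$ is symmetric, so $S$ is a finitely generated cone.

Its closure is
\begin{align*}
S^{\min}=\{(\bm{x},\bm{y},t)\mid(\bm{x},t)\in S_1^{\min},\ (\bm{y},t)\in S_2^{\min}\}.
\end{align*}
Indeed, the right-hand side contains $S$ and is closed under $\oplus'$, and each of its elements equals
$(\bm{x},t\bm{1},t)\oplus'(t\bm{1},\bm{y},t)$.
Hence $\vol S^{\min}=\vol S_1^{\min}\cdot\vol S_2^{\min}$.

Let $K_k$ be the section $t=0$ of $\conv S_k$. It contains the origin.
The section $t=0$ of $\conv S$ is the union of the sets $(1-\lambda)K_1\times\lambda K_2$ for
$0\leq\lambda\leq1$.
Its fiber over $\bm{y}\in K_2$ is $(1-\lambda)K_1$, where $\lambda\geq0$ is the least number with
$\bm{y}\in\lambda K_2$. Therefore
\begin{align*}
\frac{\vol(\conv S)}{\vol(\conv S_1)\vol(\conv S_2)}
=\int_0^1(1-\lambda)^{d_1}\,d_2\lambda^{d_2-1}\,\mathrm{d}\lambda
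=\frac{d_1!\,d_2!}{(d_1+d_2)!},
\end{align*}
and the lemma follows.
\end{proof}

Applying Lemma~\ref{glue} to $d$ segments gives $\rho_d\geq1$, so the factor $d!$ is necessary.
The next two examples show that this factor is sufficient for $d=2$ but not for $d=3$.

\begin{example}
Let $d=2$. Translate $S$ so that $\bm{q}_3=\bm{0}$, and use the coordinates $(x_3-x_1,\,x_3-x_2)$.
In these coordinates, write $\bm{q}_1=(a_1,b_1)$ and $\bm{q}_2=(b_2,a_2)$.
By~\eqref{polytrope}, the closure is the rectangle $[0,a_1]\times[0,a_2]$ with isosceles right
triangles of legs $b_1$ and $b_2$ removed at two opposite corners. Thus
\begin{align*}
\vol S^{\min}=a_1a_2-\frac{b_1^2+b_2^2}{2}\leq a_1a_2-b_1b_2 .
\end{align*}
The last expression is twice the area of the triangle $\bm{q}_1\bm{q}_2\bm{q}_3$, so $\rho_2=1$.
This is the classical inequality for hexagons with parallel opposite sides.
\end{example}

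\begin{example}\label{four}
Let $S=S_{3,4}$ be the cone of Example~\ref{circulant}. With indices modulo $4$, put
\begin{align*}
\lambda_i(\bm{x})=\frac{x_{i-1}+x_{i+1}-2x_i+2}{8}.
\end{align*}
Then $\lambda_i(\bm{q}_j)$ is $1$ for $i=j$ and $0$ otherwise.
Hence, up to scalar multiplication, $\bm{q}_1,\dots,\bm{q}_4$ are the vertices of a tetrahedron with
barycentric coordinates $\lambda_1,\dots,\lambda_4$.
The inequalities $\lambda_i\geq0$ have the form~\eqref{closedineq}, so they hold on $S$.
Thus $\conv S$ is this tetrahedron.
Using its edge vectors at $\bm{q}_4$ in the section $x_4=0$, we obtain
\begin{align*}
3!\,\vol(\conv S)=\det\begin{pmatrix}6&4&2\\4&8&4\\2&4&6\end{pmatrix}=128 .
\end{align*}
The change of variables $u=x_1-x_3$, $v=x_2-x_4$, $z=(x_1+x_3-x_2-x_4)/2$ preserves volume.
It transforms $S^{\min}$ into the set defined by $|u|\leq4$, $|v|\leq4$ and $|u|+|v|+2|z|\leq6$.
Therefore
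\begin{align*}
\vol S^{\min}=4\int_0^4\!\!\int_0^4\max(6-u-v,0)\,\mathrm{d}u\,\mathrm{d}v
=4\left(32+\frac43\right)=\frac{400}{3},
\end{align*}
and $\rho(S)=25/24$.
\end{example}

\begin{theorem}\label{sharp}
For every $d\geq1$,
\begin{align*}
\left(\frac{25}{24}\right)^{\lfloor d/3\rfloor}\leq\rho_d\leq2^{d-1}.
\end{align*}
Moreover, there is a constant $\gamma$ with $1<\gamma\leq2$ such that the worst volume ratio
$\rho_d\,d!$ equals $(\gamma+o(1))^d\,d!$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{volume}.
For the lower bound, apply Lemma~\ref{glue} to $\lfloor d/3\rfloor$ copies of the cone in
Example~\ref{four} and at most two segments.
Lemma~\ref{glue} also gives $\rho_{d_1+d_2}\geq\rho_{d_1}\rho_{d_2}$, so $\rho_d^{1/d}$ converges by
Fekete's lemma.
\end{proof}

\section{The width of the min-plus linear closure}

Theorem~\ref{volume} suggests that the closure might fit in a dilate of the convex hull by a factor
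$O(d)$.
In this section, we show that this is false, although the ratio of widths is still bounded in terms of $d$.

\subsection{Inclusion--exclusion formulas}

Let $F_1,\dots,F_r$ be subsets of a finite set.
An \emph{inclusion--exclusion formula} for this family is an identity
\begin{align}
\chi\Bigl(\bigcup_{j\in[r]}F_j\Bigr)
=\sum_{\emptyset\neq I\subset[r]}\alpha_I\,\chi\Bigl(\bigcap_{j\in I}F_j\Bigr),
\qquad\alpha_I\in\mathbb{R}. \label{IE}
\end{align}
Its \emph{norm} is $\sum_I|\alpha_I|$.
Let $\iota(d)$ be the least number such that every family of subsets of $[d]$ has a formula of
norm at most $\iota(d)$.

\begin{proposition}[{\cite[Theorems 1.1 and 1.2]{GMPST}}]\label{known}
We have $\iota(d)\leq d^{O(\log^2d)}$.
For every $\eta>0$, we have $\iota(d)\geq d^{2-\eta}$ for infinitely many $d$.
\end{proposition}

The upper bound in~\cite{GMPST} is $d^{O(\log^2r)}$ for $r$ sets whose Venn diagram has $d$ regions.
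It gives the form above because every family of subsets of $[d]$ has a subfamily of at most $d$ sets
with the same union.

The connection with our problem comes from sublevel sets.
The sublevel sets of a minimum of vectors are unions, and those of a maximum are intersections.

\begin{proposition}\label{upper}
Let $S\subset\mathbb{R}^{d+1}$ be a cone, and let $\bm{c}\cdot\bm{1}=0$. Then
\begin{align*}
w(S^{\min},\bm{c})\leq2(d+1)^2\,\iota(d)\,w(S,\bm{c}).
\end{align*}
\end{proposition}
\begin{proof}
Any two vectors of $S^{\min}$ lie in the closure of a finitely generated subcone of $S$.
Hence we may assume that $S$ is projectively bounded.
After a translation, we may also assume that $\bm{0}\in S$, so that $t\bm{1}\in S$ for all
$t\in\mathbb{R}$.
It suffices to prove that $|\bm{c}\cdot\bm{x}|\leq n^2\iota(d)\,w(S,\bm{c})$ for every
$\bm{x}\in S^{\min}$.

Put $\bm{z}_j=x_j\otimes\bm{q}_j$, and put $\bm{z}_I=\bigoplus_{j\in I}\bm{z}_j$ for nonempty
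$I\subset[n]$. All these vectors belong to $S$.
Let $t_1<\dots<t_N$ be the distinct entries of $\bm{z}_1,\dots,\bm{z}_n$, so that $N\leq n^2$.
For a vector $\bm{z}$ with all entries in $\{t_1,\dots,t_N\}$ and for $1\leq k<N$, define
$L_k(\bm{z})=\{i\in[n]\mid z_i\leq t_k\}$. Then
\begin{align}
D_k(\bm{z}):=(\bm{z}\oplus t_{k+1}\bm{1})-(\bm{z}\oplus t_k\bm{1})
=(t_{k+1}-t_k)\,\chi(L_k(\bm{z})). \label{layer}
\end{align}
This applies to each $\bm{z}_I$ and, by~\eqref{expansion}, to $\bm{x}$. Furthermore,
\begin{align*}
L_k(\bm{x})=\bigcup_{j\in[n]}L_k(\bm{z}_j),\qquad
L_k(\bm{z}_I)=\bigcap_{j\in I}L_k(\bm{z}_j).
\end{align*}

We claim that $|\bm{c}\cdot D_k(\bm{x})|\leq\iota(d)\,w(S,\bm{c})$.
If $L_k(\bm{x})=[n]$, then the left-hand side is zero.
Otherwise, the union of the sets $L_k(\bm{z}_j)$ has at most $d$ elements, so these sets admit a
formula~\eqref{IE} of norm at most $\iota(d)$.
By~\eqref{layer}, it yields
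\begin{align*}
D_k(\bm{x})=\sum_I\alpha_I\,D_k(\bm{z}_I).
\end{align*}
Each $D_k(\bm{z}_I)$ is a difference of two vectors of $S$, so
$|\bm{c}\cdot D_k(\bm{z}_I)|\leq w(S,\bm{c})$. This proves the claim.

Finally, $\sum_{k=1}^{N-1}D_k(\bm{x})=t_N\bm{1}-\bm{x}$.
Taking the inner product with $\bm{c}$ gives the required bound.
\end{proof}

\begin{proposition}\label{lower}
For every $d\geq1$, there are a finitely generated cone $S\subset\mathbb{R}^{d+1}$ and a vector
$\bm{c}$ with $\bm{c}\cdot\bm{1}=0$ such that
\begin{align*}
w(S,\bm{c})\leq2,\qquad w(S^{\min},\bm{c})\geq\iota(d).
\end{align*}
\end{proposition}
\begin{proof}
Choose $F_1,\dots,F_r\subset[d]$ for which the least norm of a formula~\eqref{IE} is $\iota(d)$,
and let $F$ be their union.
By linear programming duality, there are real numbers $c_1,\dots,c_d$ such that
\begin{align*}
\sum_{i\in F}c_i=\iota(d),\qquad
\Bigl|\sum_{i\in\bigcap_{j\in I}F_j}c_i\Bigr|\leq1\quad\text{for }\emptyset\neq I\subset[r].
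\end{align*}
Put $c_n=-(c_1+\dots+c_d)$, and let $S\subset\mathbb{R}^n$ be generated by
$\bm{0},-\chi(F_1),\dots,-\chi(F_r)$.
The closure contains $\bm{0}$ and $-\chi(F)$, so $w(S^{\min},\bm{c})\geq\iota(d)$.

Take $\bm{z}\in S$ with $z_n=0$.
The inequalities $x_n-1\leq x_i\leq x_n$ hold for the generators, so $\bm{z}\in[-1,0]^n$. Hence
\begin{align*}
-\bm{z}=\int_{-1}^0\chi(\{i\mid z_i\leq t\})\,\mathrm{d}t .
\end{align*}
Every sublevel set of a scalar multiple of a generator is $\emptyset$, $[n]$, or one of the sets $F_j$.
For $t<0$, the set $\{i\mid z_i\leq t\}$ is an intersection of such sets and does not contain $n$.
Thus it is empty or equal to $\bigcap_{j\in I}F_j$ for some nonempty $I$.
It follows that $|\bm{c}\cdot\bm{z}|\leq1$, and so $w(S,\bm{c})\leq2$.
\end{proof}

Let $\kappa(d)$ be the least number such that $w(S^{\min},\bm{c})\leq\kappa(d)\,w(S,\bm{c})$ whenever
$S\neq\emptyset$ is the set of finite solutions of a system~\eqref{system} in $d+1$ unknowns and
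$\bm{c}\cdot\bm{1}=0$.
Propositions~\ref{MW}, \ref{known}, \ref{upper} and~\ref{lower} together give the second main result.

\begin{theorem}\label{width}
For every $d\geq1$,
\begin{align*}
\frac12\,\iota(d)\leq\kappa(d)\leq2(d+1)^2\,\iota(d).
\end{align*}
In particular, $\kappa(d)\leq d^{O(\log^2d)}$ as $d\to\infty$, and for every $\eta>0$ we have
$\kappa(d)\geq d^{2-\eta}$ for infinitely many $d$.
\end{theorem}

Any sharper estimate of $\iota(d)$ carries over to $\kappa(d)$.
The theorem also shows that an ordinary linear form is bounded on the finite solutions if and only if it
is bounded on their closure.

\subsection{The max-plus hull of the convex hull}

The superlinear loss in Theorem~\ref{width} arises only because $\conv S$ need not be closed under $\oplus$.

\begin{proposition}\label{sandwich}
Let $S\subset\mathbb{R}^{d+1}$ be a projectively bounded cone, and put
$\bm{s}=\bm{q}_1+\dots+\bm{q}_n$. Then
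\begin{align*}
\frac1d\,(\bm{s}-S^{\min})\subset(\conv S)^{\max}\subset S^{\min}.
\end{align*}
For every $d$, the factor $1/d$ is the best possible, even if arbitrary translations are allowed.
\end{proposition}
\begin{proof}
By~\eqref{polytrope}, the closure is convex and closed under $\oplus$, which gives the second inclusion.
The vectors $\bm{p}_j=(\bm{s}-\bm{q}_j)/d$ belong to $\conv S$.
For $\bm{x}\in S^{\min}$, equation~\eqref{expansion} gives
\begin{align*}
\frac1d\,(\bm{s}-\bm{x})=\bigoplus_{j\in[n]}\Bigl(-\frac{x_j}{d}\Bigr)\otimes\bm{p}_j ,
\end{align*}
which proves the first inclusion.

Now let $S$ be generated by $-\bm{e}_1,\dots,-\bm{e}_n$.
The inequalities $d\,x_i-\sum_{k\neq i}x_k\leq1$ hold for the generators and have the
form~\eqref{closedineq}, so they hold on $(\conv S)^{\max}$.
Suppose that $\bm{p}-\lambda S^{\min}\subset(\conv S)^{\max}$ for some $\bm{p}\in\mathbb{R}^n$.
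Apply the $i$th inequality to $\bm{p}+\lambda\bm{e}_i$ and sum over $i$.
The terms in $\bm{p}$ cancel, and we obtain $nd\lambda\leq n$.
\end{proof}

Suppose that $S$ is generated by a finite set $U$.
In the notation of~\cite{HLP}, and up to the choice between $\min$ and $\max$, the sets $\conv S$ and
$(\conv S)^{\max}$ are $\conv\operatorname{tconv}U$ and $\operatorname{tconv}\conv U$; see Corollary~1.3 there.
Our results therefore measure how far the two hull operations are from commuting.
The two sets always have the same affine hull, and their volumes differ by a factor of at most $2^{d-1}d!$.
On the other hand, Propositions~\ref{known}, \ref{lower} and~\ref{sandwich} show that their widths
can differ by a factor $d^{1-\eta}$ for infinitely many $d$.

\subsection{Computation}

We close with a procedure that extracts information on the convex hull from the closure.
Let $A,B\in(\mathbb{Z}\cup\{\varepsilon\})^{m\times n}$, and suppose that
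$S:=S(A,B)\setminus\{\bm{\varepsilon}\}$ is nonempty and contained in $\mathbb{R}^n$.
Let $\bm{c}\in\mathbb{Q}^n$ satisfy $\bm{c}\cdot\bm{1}=0$.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Compute the matrix $Q$ of $S$.
\item Return the equations $x_i-x_j=q_{ij}$ for all pairs with $q_{ij}+q_{ji}=0$.
They define $\aff S$.
\item Maximize and minimize $\bm{c}\cdot\bm{x}$ subject to $x_i-x_j\leq q_{ij}$ for $i,j\in[n]$,
and return the difference $W$ of the two optimal values.
It satisfies $W/\kappa(d)\leq w(S,\bm{c})\leq W$.
\end{enumerate}
\end{algorithm}

Steps 2 and 3 are correct by Corollary~\ref{affine} and Theorem~\ref{width}.
Recall from Example~\ref{maxcut} that the exact value of $w(S,\bm{c})$ is NP-hard to compute.
Step 1 can be carried out with the min-plus generators of the closure found in~\cite{ONW}, since
$q_{ij}$ is the largest value of $x_i-x_j$ on these generators.
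It can also be reduced to mean payoff games in a standard way.

\begin{proposition}
Algorithm~\ref{alg} can be implemented in time polynomial in the binary size of $A$, $B$ and $\bm{c}$.
\end{proposition}
\begin{proof}
Let $K\geq1$ bound the absolute values of the finite entries of $A$ and $B$.
By specifying the terms that attain the maxima in~\eqref{system}, we write $S$ as a finite union of
polyhedra, each defined by inequalities $x_i-x_j\leq\beta$ with $\beta\in\mathbb{Z}$ and $|\beta|\leq2K$.
On each nonempty one, the maximum of $x_i-x_j$ is the length of a shortest path in the graph of these
inequalities.
Thus $q_{ij}$ is an integer with $|q_{ij}|\leq2nK$.

We have $q_{ij}\geq\lambda$ if and only if the system~\eqref{system}, together with the equation
$x_i\oplus(\lambda\otimes x_j)=x_i$, has a solution other than $\bm{\varepsilon}$.
By~\cite{AGG}, this is decided by the values of a mean payoff game of polynomial size, and these
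values can be computed in polynomial time~\cite[Theorem~1]{Comin}.
Binary search therefore finds $Q$ with $O(n^2\log(nK))$ games.
Step 2 consists of $O(n^2)$ comparisons, and Step 3 consists of two linear programs.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG} M.~Akian, S.~Gaubert, A.~Guterman,
Tropical polyhedra are equivalent to mean payoff games,
Internat. J. Algebra Comput. 22 (2012), 1250001.

\bibitem{AGK} X.~Allamigeon, S.~Gaubert, R.~D.~Katz,
The number of extreme points of tropical polyhedra,
J. Combin. Theory Ser. A 118 (2011), 162--189.

\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.~J.~Olsder, J.-P.~Quadrat,
Synchronization and Linearity, Wiley, 1992.

\bibitem{Butkovic} P.~Butkovi\v{c},
Max-linear Systems: Theory and Algorithms, Springer, 2010.

\bibitem{BH} P.~Butkovi\v{c}, G.~Heged\"us,
An elimination method for finding all solutions of the system of linear equations over an extremal algebra,
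Ekonom.-Mat. Obzor 20 (1984), 203--215.

\bibitem{Comin} C.~Comin,
Explicit strongly polynomial bounds for mean-payoff and parity games,
arXiv:2612.09645.

\bibitem{CGB} R.~A.~Cuninghame-Green, P.~Butkovi\v{c},
The equation $A\otimes x=B\otimes y$ over $(\max,+)$,
Theoret. Comput. Sci. 293 (2003), 3--12.

\bibitem{GK} S.~Gaubert, R.~D.~Katz,
Minimal half-spaces and external representation of tropical polyhedra,
J. Algebraic Combin. 33 (2011), 325--348.

\bibitem{GM} S.~Gaubert, M.~MacCaig,
Approximating the volume of tropical polytopes is difficult,
Internat. J. Algebra Comput. 29 (2019), 357--389.

\bibitem{GMPST} X.~Goaoc, J.~Matou\v{s}ek, P.~Pat\'ak, Z.~Safernov\'a, M.~Tancer,
Simplifying inclusion--exclusion formulas,
Combin. Probab. Comput. 24 (2015), 438--456; arXiv:1207.2591.

\bibitem{GP} D.~Grigoriev, V.~V.~Podolskii,
Complexity of tropical and min-plus linear prevarieties,
Comput. Complexity 24 (2015), 31--64.

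\bibitem{HLP} C.~Hill, S.~Lamboglia, F.~Pasley Simon,
Tropical convex hulls of polyhedral sets,
arXiv:1912.01253.

\bibitem{JK} M.~Johnson, M.~Kambites,
Convexity of tropical polytopes,
Linear Algebra Appl. 485 (2015), 531--544.

\bibitem{Joswig} M.~Joswig,
Tropical convex hull computations,
Contemp. Math. 495 (2009), 193--212.

\bibitem{JoswigKulas} M.~Joswig, K.~Kulas,
Tropical and ordinary convexity combined,
Adv. Geom. 10 (2010), 333--352.

\bibitem{Murota} K.~Murota,
Discrete convex analysis,
Math. Program. 83 (1998), 313--371.

\bibitem{ONW} Y.~Ooga, Y.~Nishida, Y.~Watanabe,
On max-plus two-sided linear systems whose solution sets are min-plus linear,
arXiv:2402.07358.

\end{thebibliography}
\end{document}
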